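# Deciding Whether Languages Can Be Learned in a Union

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that receives the words of a union of languages from a class may be asked to name the union, or to *discern* it, that is, to name each language in it. Jain, Ng and Tay showed that both tasks give strict hierarchies as more languages are allowed. We study the problem of locating a given class in these hierarchies. We consider classes presented by finite automata, and classes presented by polynomial inequalities over the real algebraic numbers. In both settings we give an algorithm that computes how many languages can be discerned, and that recognizes when all finite unions can be discerned. For the weaker task of naming the union, we show that no such algorithm exists. Each level of that hierarchy is decidable, but it is $\Pi_1$-complete whether a class lies in all levels, and also whether its unbounded unions are learnable. This holds for automatic classes, and for the class of all translates of a single (unbounded, non-convex) semialgebraic set in dimension eight. For automatic classes, learnability of unbounded unions remains undecidable under finite elasticity, and becomes decidable under finite thickness. Finally, for automatic classes indexed without repetition, we show that discernibility of all finite unions is EXPSPACE-complete.

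*Key words:* Inductive inference, unions of languages, automatic families, semialgebraic sets, decidability

## 1 Introduction

In Gold's model of learning [Gol67], a machine reads an enumeration of an unknown language and must eventually settle on a grammar for it. No information is given about the words outside the language. Angluin [Ang80] characterized the indexed families that can be learned in this way, by means of finite sets called tell-tales.

Learnability can be lost when the data come from several languages at once. Wright [Wri89,MSW91] showed that *finite elasticity* prevents this loss for unions of any bounded number of languages. Shinohara and Arimura [SA00] treated unbounded unions, assuming *finite thickness* and the absence of infinite anti-chains. Jain, Ng and Tay [JNT07] distinguished naming a union from discerning its members, and proved that both criteria give infinite hierarchies. They located the translates of a simplex in the second hierarchy by a geometric argument, and characterized discernibility for indexed families. For naming unbounded unions they gave a further sufficient condition, and observed that it is not necessary.

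This leaves a basic question. Given a class, can one find out how many of its languages may be mixed? In particular, can the known sufficient conditions be completed to an exact test?

If classes are given by arbitrary programs, such questions are undecidable for reasons unrelated to unions (compare [Ste22]). We therefore use two kinds of presentation for which ordinary learnability is decidable. The first is the *automatic families*, whose learning theory was developed by Jain, Luo and Stephan [JLS12]. The second is the *semialgebraic families*. These include the translates of a simplex, provided that we use real algebraic coordinates in place of the rational coordinates of [JNT07].

We find that the two criteria give opposite answers. The number of languages that can be discerned is computable from the presentation, even when it is infinite (Theorem 10). The number of languages whose union can be named is not computable, and its finite values have no computable bound. We prove this for automatic families (Theorem 13), and then for the translates of a single semialgebraic set (Theorem 16).

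The first of these undecidability results limits what sufficient conditions can achieve. Those mentioned above are all expressible in a logic that is decidable on automatic families. It follows that no sentence of this logic characterizes the learnability of unions, and that no effective list of sufficient conditions in it is exhaustive (Corollary 14).

For unbounded unions of automatic families, the boundary of decidability lies between the two classical hypotheses. The problem is undecidable under finite elasticity, although all bounded unions are then learnable. It is decidable under finite thickness (Theorem 19), because every failure can then be traced to one member of the class and one limit point of words.

Finally, we determine the complexity of deciding discernibility for automatic families indexed without repetition (Theorem 20). When all finite unions of such a family can be discerned, a polynomial time learner needs only one suitable example from each language in the union (Proposition 21).

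The closest earlier result on automatic families is that Angluin's condition, without any effectiveness requirement, characterizes their learnability [JLS12]. Decidability of each fixed level follows readily for these families; our concern is with all levels at once. For semialgebraic families we use the tame pairs of van den Dries and Lewenberg [DL95], which van den Dries [Dri05] applied to limits of definable families. Topological methods for learning from positive data were developed in [BY10]. Our complexity bound uses tilings in the manner of the lower bound for universal quantification in [HP23].

## 2 Notation and Preliminaries

$N$ and $N^+$ denote the non-negative and the positive integers, and $\mathbb{A}$ denotes the ordered field of real algebraic numbers. Languages are subsets of a countable, effectively numbered domain. The symbol $\subset$ denotes proper inclusion.

A *text* for $L$ is an infinite sequence of elements of $L$ and pause symbols, in which every element of $L$ occurs. A class is in **TxtEx** if some algorithm, on every text for every member, converges to a grammar for that member. An *indexed family* is a class with an effective indexing for which membership is uniformly decidable.

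**Definition 1** [Ang80] A *tell-tale for $L$ in $\mathcal{H}$* is a finite set $F\subseteq L$ such that no $L'\in\mathcal{H}$ satisfies $F\subseteq L'\subset L$.

**Theorem 2** [Ang80] *If $\mathcal{H}\in\mathbf{TxtEx}$, then every member of $\mathcal{H}$ has a tell-tale in $\mathcal{H}$. If $\mathcal{H}$ is an indexed family and a tell-tale can be computed from each index, then $\mathcal{H}\in\mathbf{TxtEx}$.*

A relation on words is *automatic* if it is accepted by a finite automaton that reads the arguments in parallel, the shorter ones being padded with a symbol $\diamond$. The relation $|x|\le|y|$ is an example.

**Definition 3** Let $\mathcal{L}=\{L_e\mid e\in E\}$ be a class of non-empty languages.

(a) $\mathcal{L}$ is an *automatic family* if $E$ and $\{(e,x)\mid e\in E,\ x\in L_e\}$ are automatic. It is presented by deterministic automata for these two sets.

(b) $\mathcal{L}$ is a *semialgebraic family* if $E\subseteq\mathbb{A}^k$, each $L_e\subseteq\mathbb{A}^m$, and the same two sets are Boolean combinations of polynomial inequalities. It is presented by these formulas.

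(c) A *presented family* is a family of either kind, together with its presentation.

In case (a), "first-order" refers to words with automatic relations. In case (b) it refers to the ordered field $\mathbb{A}$. Parameters are allowed. In both cases first-order sentences are decidable, uniformly in the presentation [KN95,Tar51]. In particular, presented families are indexed families.

A *tame pair* $(R^*,R)$ consists of real closed fields $R\subset R^*$ with the following property. For every $a\in R^*$ that lies between two elements of $R$, there is $b\in R$ such that $|a-b|<\delta$ for all positive $\delta\in R$.

**Theorem 4** [DL95] *All tame pairs satisfy the same sentences in the language of ordered fields with a predicate for the subfield.*

The axioms of tame pairs form a recursive set, so this common theory is decidable.

## 3 Identification of Unions in Presented Families

For $n\in N^+$, let $\mathcal{L}^n$ be the class of unions of at most $n$ members of $\mathcal{L}$. Let $\mathcal{L}^*$ be the class of all finite unions. The empty union is included, and "at most $*$" means "finitely many".

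**Definition 5** (Parts (a) and (b) are from [JNT07].) Let $n\in N^+\cup\{*\}$.

(a) $\mathcal{L}\in\mathbf{U}^n\mathbf{TxtEx}$ if $\mathcal{L}^n\in\mathbf{TxtEx}$.

(b) $\mathcal{L}\in\mathbf{DU}^n\mathbf{TxtEx}$ if some algorithm does the following for every $\mathcal{L}'\subseteq\mathcal{L}$ with at most $n$ members. On every text for $\bigcup\mathcal{L}'$, it converges to a set consisting of one grammar for each member of $\mathcal{L}'$.

(c) The *naming threshold* and the *discerning threshold* of $\mathcal{L}$ are
$$u(\mathcal{L})=\sup\{k\in N^+\mid\mathcal{L}\in\mathbf{U}^k\mathbf{TxtEx}\},\qquad d(\mathcal{L})=\sup\{k\in N^+\mid\mathcal{L}\in\mathbf{DU}^k\mathbf{TxtEx}\},$$
where $\sup\emptyset=0$.

(d) $cov(\mathcal{L})$ is the least $k$ such that some member of $\mathcal{L}$ is contained in a union of $k$ other members. It is $\infty$ if there is no such $k$.

Following [JNT07], we call $\mathcal{L}^n$ *uniquely definable* if distinct subclasses of $\mathcal{L}$ with at most $n$ members have distinct unions.

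**Theorem 6** [JNT07, Propositions 32 and 35] *Let $\mathcal{L}$ be an indexed family of non-empty languages.*

*(a) $\mathcal{L}\in\mathbf{DU}^*\mathbf{TxtEx}$ iff $cov(\mathcal{L})=\infty$.*

*(b) For $n\in N^+$, $\mathcal{L}\in\mathbf{DU}^n\mathbf{TxtEx}$ iff $\mathcal{L}^n$ is uniquely definable and $\mathcal{L}\in\mathbf{U}^n\mathbf{TxtEx}$.*

**Definition 7** (a) [Ang80] $\mathcal{L}$ has *finite thickness* if each element of the domain lies in only finitely many members.

(b) [Wri89,MSW91] $\mathcal{L}$ has *finite elasticity* if there are no elements $w_0,w_1,\ldots$ and members $A_0,A_1,\ldots$ such that $w_j\notin A_j$ for all $j$, and $w_i\in A_j$ for all $i<j$.

Finite thickness implies finite elasticity. If an indexed family $\mathcal{L}$ has finite elasticity, then so does $\mathcal{L}^n$ for each $n\in N^+$, and $u(\mathcal{L})=\infty$ [Wri89,MSW91].

Both tell-tales and covers involve finite sets of unbounded size. The next lemma allows us to handle one such set. For a first-order formula $\psi(z,x,y)$, where $z,x,y$ are tuples, let $Fin_\psi(z)$ be the statement
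$$\text{there is a finite set } F \text{ such that } (\forall y)(\exists x\in F)\,\psi(z,x,y).$$

**Lemma 8** *In both settings, $(\exists z)Fin_\psi(z)$ and $(\forall z)Fin_\psi(z)$ are decidable, uniformly in $\psi$.*

**Proof.** Enlarging $F$ does no harm. In the automatic setting we may thus take $F$ to consist of all tuples of words of length at most $|v|$, for some word $v$. Hence $Fin_\psi(z)$ is first-order.

Consider the semialgebraic setting. Algebraic numbers are definable, so we may assume that $\psi$ has no parameters. Write $Fin^R(z)$ for $Fin_\psi(z)$ evaluated in a real closed field $R$. In a tame pair $(R^*,R)$, for $z$ in $R$, put
$$\Phi(z)\ \equiv\ (\forall y\in R^*)(\exists x\in R)\,\psi(z,x,y).$$
Extensions of real closed fields are elementary, and $Fin_\psi$ becomes first-order once the size of $F$ is fixed. This gives two facts.

(1) In every tame pair, $Fin^R(z)$ implies $\Phi(z)$.

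(2) For algebraic $z$, $Fin^{\mathbb{A}}(z)$ iff $Fin^{\mathbb{R}}(z)$. Also, $(\exists z)Fin^{\mathbb{A}}(z)$ iff $(\exists z)Fin^{\mathbb{R}}(z)$.

Let $\mathbb{R}^*$ be a $(2^{\aleph_0})^+$-saturated elementary extension of $\mathbb{R}$. The pair $(\mathbb{R}^*,\mathbb{R})$ is tame, since $\mathbb{R}$ is complete. If $Fin^{\mathbb{R}}(z)$ fails, then the conditions $\neg\psi(z,x,y)$ on $y$, one for each real tuple $x$, are finitely satisfiable. They then have a common solution in $\mathbb{R}^*$. With (1), this gives a third fact.

(3) In $(\mathbb{R}^*,\mathbb{R})$, $Fin^{\mathbb{R}}(z)$ iff $\Phi(z)$.

By (2) and (3), $(\exists z)Fin^{\mathbb{A}}(z)$ holds iff $(\exists z\in R)\Phi(z)$ belongs to the theory of tame pairs.

For the universal statement, note that the field of Puiseux series over $\mathbb{A}$ forms a tame pair with $\mathbb{A}$. If $(\forall z)Fin^{\mathbb{A}}(z)$ holds, then by (1) this pair satisfies $(\forall z\in R)\Phi(z)$. By Theorem 4, so does every tame pair. Conversely, if $(\mathbb{R}^*,\mathbb{R})$ satisfies this sentence, then (3) and (2) give $(\forall z)Fin^{\mathbb{A}}(z)$.

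Both questions have thus been reduced to a decidable theory. ∎

**Proposition 9** *Let $\mathcal{L}$ be a presented family.*

*(a) For $n\in N^+\cup\{*\}$, $\mathcal{L}\in\mathbf{U}^n\mathbf{TxtEx}$ iff every $U\in\mathcal{L}^n$ has a tell-tale in $\mathcal{L}^n$.*

*(b) Given $\mathcal{L}$ and $n\in N^+$, it is decidable whether $\mathcal{L}\in\mathbf{U}^n\mathbf{TxtEx}$.*

*(c) The properties $u(\mathcal{L})=\infty$ and $\mathcal{L}\in\mathbf{U}^*\mathbf{TxtEx}$ are $\Pi_1$.*

**Proof.** (a) Necessity is part of Theorem 2. For sufficiency it is enough to decide whether a given finite $F\subseteq U$ is a tell-tale, since one can then be found by search. For finite $n$ this is a first-order question. For $n=*$, we claim that $F$ is a tell-tale iff
$$(\forall y\in U)(\exists x\in F)(\forall e\in E)\,[\,x\in L_e\subseteq U\Rightarrow y\in L_e\,].\tag{4}$$
Suppose (4) holds and $F\subseteq U'\subseteq U$, where $U'\in\mathcal{L}^*$. Each $x\in F$ lies in a member contained in $U'$, so $U'=U$. Suppose instead that (4) fails at $y$. For each $x\in F$, choose a member that contains $x$ and is contained in $U-\{y\}$. The union of these members shows that $F$ is not a tell-tale. This proves the claim, and (4) is first-order.

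(b) Let $z$ and $y$ be $n$-tuples of indices, with unions $U_z$ and $U_y$. Let $\psi(z,x,y)$ say that if $U_y\subset U_z$, then $x\in U_z-U_y$. We take $\psi$ to be true when $z$ or $y$ is not in $E^n$. Then $U_z$ has a tell-tale iff $Fin_\psi(z)$. Indeed, a tell-tale witnesses $Fin_\psi(z)$, and a witness $F$ yields the tell-tale $(F\cap U_z)\cup\{x_0\}$ for any $x_0\in U_z$. Now apply (a) and Lemma 8.

(c) The first assertion follows from (b). For a given $U\in\mathcal{L}^*$, the existence of a finite $F\subseteq U$ satisfying (4) is decidable by Lemma 8. The second assertion thus follows from (a). ∎

## 4 Computing the Threshold for DUTxtEx

**Theorem 10** *There is an algorithm which, given an automatic or semialgebraic family $\mathcal{L}$, computes $d(\mathcal{L})\in N\cup\{\infty\}$. Moreover,*
$$cov(\mathcal{L})-1\le d(\mathcal{L})\le cov(\mathcal{L}),$$
*and $d(\mathcal{L})=\infty$ iff $\mathcal{L}\in\mathbf{DU}^*\mathbf{TxtEx}$.*

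**Proof.** Suppose a member is covered by $k$ other members. Adding it to these does not change their union, so $\mathcal{L}^{k+1}$ is not uniquely definable. Hence $d(\mathcal{L})\le cov(\mathcal{L})$.

Now let $1\le n<cov(\mathcal{L})$. A member contained in a union of at most $n$ members must be one of them. Thus $\mathcal{L}^n$ is uniquely definable, and each $U\in\mathcal{L}^n$ has only finitely many proper subsets $U'\in\mathcal{L}^n$. Choosing an element of $U-U'$ for each of them gives a tell-tale. By Proposition 9(a) and Theorem 6(b), $d(\mathcal{L})\ge n$. This proves the inequalities, and the last assertion follows from Theorem 6(a).

For the algorithm, let $\psi(e,e',y)$ be the formula
$$e\in E\ \wedge\ \big[\,y\in L_e\Rightarrow(e'\in E\ \wedge\ L_{e'}\ne L_e\ \wedge\ y\in L_{e'})\,\big].$$
Then $cov(\mathcal{L})<\infty$ iff $(\exists e)Fin_\psi(e)$, and Lemma 8 decides this. If $cov(\mathcal{L})=\infty$, output $\infty$. Otherwise, test whether $\mathcal{L}\in\mathbf{DU}^n\mathbf{TxtEx}$ for $n=1,2,\ldots$. These tests are effective by Theorem 6(b) and Proposition 9(b), because unique definability of $\mathcal{L}^n$ is first-order. Some test fails, since $d(\mathcal{L})\le cov(\mathcal{L})$. At the first failure, output $n-1$. ∎

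For example, the theorem applies to the translates, the congruent copies, or the affine images of any non-empty semialgebraic set.

## 5 Undecidability Results for UTxtEx

For a map $f:V\to V$, let $\gamma(f)$ be the least length of a cycle of $f$, or $\infty$ if $f$ has no cycle. Every finite non-empty $W\subseteq V$ with $f(W)\subseteq W$ has at least $\gamma(f)$ elements. We shall construct families in which the naming threshold measures $\gamma(f)$.

A *two-counter machine* has instructions labelled $0,\ldots,h$, where $h\ge1$. It starts at $0$ with both counters zero, and it halts at $h$. Every other instruction either increments a counter and jumps, or branches on whether a counter is zero, decrementing it if it is not. Non-halting of these machines is $\Pi_1$-complete [Min67].

**Lemma 11** *Let $R$ be $N$ or $\mathbb{A}$. From a two-counter machine one can construct a map $f:R^4\to R^4$, automatic if $R=N$ and semialgebraic if $R=\mathbb{A}$, with the following property. If the machine halts after $s$ steps, then $\gamma(f)=s+1\ge2$. If it does not halt, then $\gamma(f)=\infty$.*

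**Proof.** For $q\in\{0,\ldots,h-1\}$, let $f(q,a,b,\tau)=(q',a',b',\tau+1)$, where $(q',a',b')$ is the result of executing instruction $q$. Let $f(h,a,b,\tau)=(0,0,0,0)$. For all other $q$, let $f(q,a,b,\tau)=(q,a,b,\tau+1)$. Over $N$ we write numbers in unary, which makes $f$ automatic.

The last coordinate increases unless $q=h$. So every cycle passes through $(0,0,0,0)$, and from there it follows the computation of the machine. ∎

### 5.1 Automatic Families

Let $f:V\to V$ be automatic, with $\gamma(f)\ge2$, and let $T$ be a copy of $N$. The domain is the disjoint union of $T$, $V$ and $V\times T$. For $v\in V$ and $t\in T$, put
$$C_v=\{v\}\cup(\{v\}\times T),$$
$$L_{v,t}=(T-\{t\})\cup C_v\cup\{(f(v),t)\},$$
$$L'_{v,t}=\{t'\in T\mid t'>t\}\cup C_v\cup\{(f(v),t)\}.$$
Let $\mathcal{L}_f$ consist of all the $L_{v,t}$. Let $\mathcal{L}'_f$ consist of all the $L'_{v,t}$ and all the singletons $\{t\}$ with $t\in T$. Both families are automatic, effectively in $f$.

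Intuitively, $L_{v,t}$ has a hole at $t$. Within a given finite union, this hole can take infinitely many positions only if $C_{f(v)}$ is present. The union loses a point of $T$ only if all its members put their holes there.

**Lemma 12** *(a) $u(\mathcal{L}_f)=\gamma(f)-1$, and $\mathcal{L}_f\in\mathbf{U}^*\mathbf{TxtEx}$ iff $\gamma(f)=\infty$.*

*(b) $\mathcal{L}'_f$ has finite elasticity, and $\mathcal{L}'_f\in\mathbf{U}^*\mathbf{TxtEx}$ iff $\gamma(f)=\infty$.*

**Proof.** (a) Suppose $v_1,\ldots,v_k$ is a cycle of $f$, so that $k\ge2$. Let $U=T\cup\bigcup_iC_{v_i}$. The union $\bigcup_iL_{v_i,t_i}$ equals $U$ if the $t_i$ are not all equal, and it equals $U-\{t\}$ if they all equal $t$. Every finite subset of $U$ omits some $t\in T$. So $U$ has no tell-tale in $\mathcal{L}_f^k$.

Now let $U$ be a non-empty finite union of fewer than $\gamma(f)$ members. We show that $U$ has a tell-tale in $\mathcal{L}_f^*$. By Proposition 9(a), this completes the proof of (a).

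Let $W=U\cap V$. This set is finite and non-empty, and has fewer than $\gamma(f)$ elements. So we can fix $v\in W$ with $f(v)\notin W$. Let $Z$ be the finite set of pairs $(v',t)\in U$ with $v'\notin W$, and let $T_0$ be the set of their second coordinates. Put
$$F=W\cup Z\cup(U\cap T_0).$$

Suppose $F\subseteq U'\subseteq U$, where $U'\in\mathcal{L}_f^*$. Every member that contains $w\in W$ contains $C_w$. Since also $Z\subseteq U'$, we have $U-T\subseteq U'$. As $v\in U'$, there is $t$ with $L_{v,t}\subseteq U'$. Then $T-\{t\}\subseteq U'$. Moreover $(f(v),t)\in Z$, so $t\in T_0$. If $t\in U$, it follows that $t\in F\subseteq U'$. Hence $U'=U$.

(b) The final segments of $T$, the sets $C_v$ and the singletons together form an indexed family of finite thickness. Each member of $\mathcal{L}'_f$ is a union of at most three of these sets. So $\mathcal{L}'_f$ has finite elasticity.

Given a cycle, define $U$ as in (a). Then $U=\{0\}\cup\bigcup_iL'_{v_i,0}$, and for every $t\in T$,
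$$U-\{t\}=\{t'\in T\mid t'<t\}\cup\bigcup_iL'_{v_i,t}.$$
These are finite unions of members, so $U$ has no tell-tale.

Suppose there is no cycle, and let $U$ be a finite union of members. If $U\cap V=\emptyset$, then $U$ is finite and is its own tell-tale. Otherwise define $W,v,Z,T_0$ as in (a), and put
$$F=W\cup Z\cup\{t\in U\cap T\mid t\le\max(T_0)\}.$$
As before, a finite union $U'$ with $F\subseteq U'\subseteq U$ contains $U-T$, and contains $L'_{v,t}$ for some $t\in T_0$. It thus contains every element of $T$ above $\max(T_0)$, and so equals $U$. ∎

**Theorem 13** *For automatic families $\mathcal{L}$, each of the following problems is $\Pi_1$-complete:*

*(a) whether $u(\mathcal{L})=\infty$;*

*(b) whether $\mathcal{L}\in\mathbf{U}^*\mathbf{TxtEx}$, even when $\mathcal{L}$ is known to have finite elasticity.*

*The finite values of $u(\mathcal{L})$ are not bounded by any computable function of the presentation.*

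**Proof.** Parts (a) and (b) follow from Proposition 9(c) and Lemmas 11 and 12. A computable bound would make (a) decidable, by Proposition 9(b). ∎

Call a sentence about the membership relation of a family a *Ramsey condition* if it is built using first-order logic and the quantifier

> there is an infinite sequence of distinct tuples $a_0,a_1,\ldots$ such that $\psi(a_i,a_j)$ for all $i<j$.

Here $\psi$ may have further free variables. Ramsey conditions are uniformly decidable on automatic families [Rub08,BGLZ22].

Finite thickness, finite elasticity and the absence of infinite anti-chains are Ramsey conditions. For instance, infinite elasticity asks for pairs $(w_i,e_i)$ with $w_i\notin L_{e_i}$ and $w_i\in L_{e_j}$ for $i<j$. The condition of [JNT07, Theorem 19] is first-order: each member $L$ has an element that lies only in members containing $L$.

**Corollary 14** *Let $\mathcal{C}$ be a recursively enumerable set of Ramsey conditions, each of which implies $\mathcal{L}\in\mathbf{U}^*\mathbf{TxtEx}$ for automatic families $\mathcal{L}$. Then some automatic family in $\mathbf{U}^*\mathbf{TxtEx}$ satisfies no condition in $\mathcal{C}$. The same holds for the property $u(\mathcal{L})=\infty$.*

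**Proof.** Otherwise the property would be recursively enumerable, contrary to Theorem 13. ∎

### 5.2 The Class $TRANS(K)$

For a non-empty semialgebraic set $K\subseteq\mathbb{A}^m$, let $TRANS(K)=\{K+p\mid p\in\mathbb{A}^m\}$. We now carry out the preceding construction with a single shape. The new difficulty is that the class contains all translates of that shape, including those we do not want.

Let $f:\mathbb{A}^4\to\mathbb{A}^4$ be semialgebraic, with $\gamma(f)\ge2$. To each $v=(\alpha_1,\ldots,\alpha_4)$ assign the plane curve
$$Y_v=\{(r,\ r^6+\alpha_4r^4+\alpha_3r^3+\alpha_2r^2+\alpha_1r+1)\mid r\in\mathbb{A}\}.$$
This curve does not contain the origin. Comparing the coefficients of $r^5$, then the constant terms, and then the remaining coefficients, we obtain:
$$\text{if }(Y_v+b)\cap(Y_{v'}+b')\text{ is infinite, then }v=v'\text{ and }b=b'.\tag{5}$$

Let $G=\mathbb{A}^4\times\mathbb{A}^2\times\mathbb{A}$. We write its points as $(a,b,z)$ and call $z$ the *level*. Define the following subsets of $G$:
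$$\begin{aligned}
H&=\{(a,0,0)\mid a\in\mathbb{A}^4\},\\
Q&=\{(-v,b,0)\mid v\in\mathbb{A}^4,\ b\in Y_{f(v)}\},\\
P_0&=\{(-v,b,0)\mid v\in\mathbb{A}^4,\ b\in Y_v\},\\
P_1&=\{(a,b,1)\mid a\ne0,\ b\in\mathbb{A}^2\},\\
P_2&=\{(0,(r^2,0),r)\mid r\ge2\}.
\end{aligned}$$
Let $P=P_0\cup P_1\cup P_2$, and define $K_f\subseteq G\times\mathbb{A}=\mathbb{A}^8$ by
$$K_f=(P\times\mathbb{A})\ \cup\ (H\times(\mathbb{A}-\{0\}))\ \cup\ (Q\times\{0\}).$$

Intuitively, $H$, $P_0$ and $Q$ supply the three parts of $L_{v,t}$, for all $v$ at once. A translate of $P_1$ hides all values of $v$ but one. The curve $P_2$ restricts the translates that fit inside a given union.

**Lemma 15** *Let $\mathcal{L}=TRANS(K_f)$. Then $\gamma(f)-1\le u(\mathcal{L})\le\gamma(f)$, and $\mathcal{L}\in\mathbf{U}^*\mathbf{TxtEx}$ iff $\gamma(f)=\infty$.*

**Proof.** For $g\in G$ and $t\in\mathbb{A}$, write $K(g,t)=K_f+(g,t)$.

Suppose $v_1,\ldots,v_k$ is a cycle of $f$, and put $v_{k+1}=v_1$. Let $g_0=(0,0,-1)$, and let $g_i=(v_i,0,0)$ for $i\ge1$. Put
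$$U_0=K(g_0,0)\cup\bigcup_{i=1}^k\big((P+g_i)\times\mathbb{A}\big).$$
The points of $K(g_0,0)$ at level $0$ are exactly those with $a\ne0$. Since no $Y_v$ contains the origin, $U_0$ is disjoint from the line $\{0_G\}\times\mathbb{A}$.

For $1\le i\le k$, a point of $K(g_i,t)-U_0$ must have level $0$ and $a=0$. The points of $Q+g_i$ with $a=0$ form the set $\{0\}\times Y_{v_{i+1}}\times\{0\}$, which is contained in $P_0+g_{i+1}$. Hence
$$K(g_0,0)\cup\bigcup_{i=1}^kK(g_i,t_i)\ =\ U_0\cup\bigcup_{i=1}^k\big(\{0_G\}\times(\mathbb{A}-\{t_i\})\big).$$
It follows that $\mathcal{L}^{k+1}$ contains $U=U_0\cup(\{0_G\}\times\mathbb{A})$, and also $U-\{(0_G,t)\}$ for every $t$. So $U$ has no tell-tale in $\mathcal{L}^{k+1}$, and $u(\mathcal{L})\le k$.

By Proposition 9(a), it remains to show that every non-empty finite union $U$ of fewer than $\gamma(f)$ translates has a tell-tale in $\mathcal{L}^*$. Write
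$$U=\bigcup_{g\in D}\ \bigcup_{t\in T_g}K(g,t),$$
where $D$ and the $T_g$ are finite and non-empty, and $card(D)<\gamma(f)$. Let $T_0=\bigcup_{g\in D}T_g$.

*Step 1: fixing the positions in $G$.* Let $J=P\cup H\cup Q$ be the projection of $K_f$ to $G$. The infinite set $P_2$ has at most one point on each level, and it meets each non-zero translate of itself in at most one point. The rest of $J$ lies on two levels. Therefore $(P_2+g)\cap(J+g')$ is finite whenever $g\ne g'$.

Consequently, $K(g,t)\subseteq U$ implies $g\in D$. Also, for each $g\in D$ we can choose $x_g\in P_2+g$ outside all the sets $J+g'$ with $g'\in D-\{g\}$. Let $F_1=\{(x_g,0)\mid g\in D\}$. Then every $U'\in\mathcal{L}^*$ with $F_1\subseteq U'\subseteq U$ has the form
$$U'=\bigcup_{g\in D}\ \bigcup_{t\in T'_g}K(g,t),$$
with every $T'_g$ non-empty.

*Step 2: completing the tell-tale.* For $x\in G$ outside $P+D$, let
$$h(x)=\{g\in D\mid x\in H+g\},\qquad q(x)=\{g\in D\mid x\in Q+g\}.$$
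For such $x$, and for $U'$ as in Step 1,
$$(x,t)\in U'\iff(\exists g\in h(x))[T'_g\ne\{t\}]\ \vee\ (\exists g\in q(x))[t\in T'_g].\tag{6}$$
The same holds for $U$, with $T_g$ in place of $T'_g$. Only finitely many pairs $(h(x),q(x))$ occur. Let $X$ contain one representative $x$ for each of them, and put
$$F=F_1\cup\big(U\cap(X\times T_0)\big).$$

*Step 3: a missing point gives a cycle.* Suppose $F\subseteq U'\subset U$ with $U'\in\mathcal{L}^*$, and take $(x,t)\in U-U'$. By Step 1, $x\notin P+D$. We also have $t\notin T_0$. Otherwise, by (6), replacing $x$ with its representative would give a point of $F-U'$.

Applying (6) to $U$ now gives $h(x)\ne\emptyset$. Applying it to $U'$ gives $T'_g=\{t\}$ for every $g\in h(x)$. For these $g$ we have $(Q+g)\times\{t\}\subseteq U$. Since $t\notin T_0$, it follows that
$$Q+g\subseteq(P\cup H)+D\quad\text{for every }g\in h(x).\tag{7}$$

Write $x=(a,b,z)$, and let $W=\{v\mid(a+v,b,z)\in D\}$. The elements of $h(x)$ are exactly the points $(a+v,b,z)$ with $v\in W$. Thus $W$ is non-empty and has at most $card(D)$ elements.

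Fix $v\in W$. By (7), the infinite curve $\{a\}\times(Y_{f(v)}+b)\times\{z\}$ is covered by $(P\cup H)+D$. This curve lies in the plane $\Lambda=\{a\}\times\mathbb{A}^2\times\{z\}$. For each $g'=(a+v',b',z')\in D$, the following hold.

- Each of $H+g'$ and $P_2+g'$ meets $\Lambda$ in at most one point.
- The set $P_1+g'$ either contains $\Lambda$ or is disjoint from it. It cannot contain $\Lambda$, because $x\in\Lambda$ and $x\notin P+D$.
- The set $P_0+g'$ meets $\Lambda$ only if $z'=z$. The intersection is then $\{a\}\times(Y_{v'}+b')\times\{z\}$.

As $D$ is finite, some $g'\in D$ has $z'=z$ and makes $(Y_{v'}+b')\cap(Y_{f(v)}+b)$ infinite. By (5), $v'=f(v)$ and $b'=b$. So $f(v)\in W$.

We have shown that $f(W)\subseteq W$, which contradicts $card(W)<\gamma(f)$. Hence $F$ is a tell-tale. ∎

**Theorem 16** *Given a non-empty semialgebraic set $K\subseteq\mathbb{A}^8$, the value $d(TRANS(K))$ is computable. The problems whether $u(TRANS(K))=\infty$ and whether $TRANS(K)\in\mathbf{U}^*\mathbf{TxtEx}$ are both $\Pi_1$-complete. The finite values of $u(TRANS(K))$ are not bounded by any computable function of the formula for $K$.*

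**Proof.** Combine Theorem 10, Proposition 9, and Lemmas 11 and 15. ∎

## 6 Families of Finite Thickness

The families of Section 5.1 contain the following configuration. We show that excluding it restores decidability for unbounded unions.

**Definition 17** An *anchored ladder* in $\mathcal{L}$ consists of elements $x,p_0,p_1,\ldots$ and members $M_0,M_1,\ldots$ such that, for every $k$, we have $x\in M_k$, $p_k\notin M_k$, and $p_j\in M_k$ for all $j>k$.

The $M_k$ are distinct and all contain $x$. So a family of finite thickness has no anchored ladder.

By a *compactification* of $\mathcal{L}$ we mean a compact metrizable space $\Pi$, with a map $x\mapsto\hat x$ from the domain onto a dense subset of $\Pi$, such that each $L\in\mathcal{L}$ is the preimage of a clopen set $\overline L$. Every countable class has one: send $x$ to its membership vector in $\{0,1\}^{\mathcal{L}}$, and take the closure of the image. By density,
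$$L\subseteq L_1\cup\cdots\cup L_k\iff\overline L\subseteq\overline{L_1}\cup\cdots\cup\overline{L_k}.\tag{8}$$
We say that $L$ *avoids* $\pi\in\Pi$ if $\pi\notin\overline L$.

**Lemma 18** *Let $\mathcal{L}$ have no anchored ladder, and let $\Pi$ be a compactification of $\mathcal{L}$. The following are equivalent.*

*(a) Some $U\in\mathcal{L}^*$ has no tell-tale in $\mathcal{L}^*$.*

*(b) Some $U\in\mathcal{L}^*$ is the union of an infinite strictly increasing sequence in $\mathcal{L}^*$.*

*(c) There are $B\in\mathcal{L}$, a point $\pi\in\overline B$, and a finite union $S$ of members avoiding $\pi$, such that every $x\in B$ lies in a member that avoids $\pi$ and is contained in $B\cup S$.*

**Proof.** (c) $\Rightarrow$ (b). Start with $S$, and add the members supplied by (c) one at a time. This gives an increasing sequence in $\mathcal{L}^*$ with union $B\cup S$. By (8), no term contains $B$. So there is an infinite strictly increasing subsequence.

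(b) $\Rightarrow$ (a). Every finite subset of $U$ lies in some term of the sequence.

(a) $\Rightarrow$ (c). The set $U$ is infinite, say $U=\{x_0,x_1,\ldots\}$. Choose $U_k\in\mathcal{L}^*$ with $\{x_0,\ldots,x_k\}\subseteq U_k\subset U$, and choose $p_k\in U-U_k$. Passing to a subsequence, we may assume that $\hat p_k$ converges to a point $\pi_0$. Let $\mathcal{A}$ be the class of members that are contained in $U$ and avoid $\pi_0$.

We claim that $\mathcal{A}$ covers $U$. Fix $x\in U$. For each large $k$, choose a member $M_k$ with $x\in M_k\subseteq U_k$; then $p_k\notin M_k$. Suppose no $M_k$ avoids $\pi_0$. As $\overline{M_k}$ is open, each $M_k$ contains $p_j$ for all sufficiently large $j$. A subsequence then forms an anchored ladder, contrary to assumption. This proves the claim.

Write $U=B_1\cup\cdots\cup B_m$ with $B_j\in\mathcal{L}$. The closed set $\bigcup_j\overline{B_j}$ contains $\pi_0$. So by (8), no finite subclass of $\mathcal{A}$ covers $U$. Let $i\ge1$ be least such that $\mathcal{A}\cup\{B_1,\ldots,B_i\}$ has a finite subclass covering $U$. Put $B=B_i$ and $\mathcal{A}'=\mathcal{A}\cup\{B_1,\ldots,B_{i-1}\}$. Then $U=B\cup S$ for some finite union $S$ of members of $\mathcal{A}'$.

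No finite subclass of $\mathcal{A}'$ covers $U$. By compactness, some $\pi\in\bigcup_j\overline{B_j}$ is therefore avoided by every member of $\mathcal{A}'$. Since $U=B\cup S$, (8) gives $\pi\in\overline B$. Finally, each $x\in B$ lies in a member of $\mathcal{A}$, and that member avoids $\pi$ and is contained in $B\cup S$. ∎

**Theorem 19** *It is decidable whether a given automatic family without anchored ladders is in $\mathbf{U}^*\mathbf{TxtEx}$. In particular, this is decidable for automatic families of finite thickness.*

**Proof.** We build a compactification from the automaton for membership. For a word $x$, let $x(0),x(1),\ldots$ be its letters, followed by infinitely many $\diamond$. Let $R_m(x)$ be the set of states from which the automaton accepts
$$(\diamond,x(m))\,(\diamond,x(m+1))\cdots(\diamond,x(|x|-1)).$$
For $m\ge|x|$, this is the set of accepting states. Let $\hat x$ be the infinite word $(x(m),R_m(x))_{m\in N}$ over a finite alphabet. Let $\Pi$ be the closure of the set of these words in the product topology.

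For an index $e$ of length $m$, we have $x\in L_e$ iff the state reached on $(e(0),x(0))\cdots(e(m-1),x(m-1))$ belongs to $R_m(x)$. This test reads only the first $m+1$ letters of $\hat x$. Applied to arbitrary $\pi\in\Pi$, it defines a clopen set $\overline{L_e}$ with preimage $L_e$.

Condition (c) of Lemma 18 stays true if further members avoiding $\pi$ are added to $S$. So we may take $S$ to be the union of all such members with indices up to some length. Hence (c) holds iff there are $b\in E$, $\pi\in\overline{L_b}$ and $m\in N$ such that
$$(\forall x\in L_b)(\exists e\in E)\Big[x\in L_e\ \wedge\ \pi\notin\overline{L_e}\ \wedge\ (\forall y\in L_e-L_b)(\exists e'\in E)\big[\,|e'|\le m\ \wedge\ \pi\notin\overline{L_{e'}}\ \wedge\ y\in L_{e'}\big]\Big].$$

Code finite and infinite words by tuples of subsets of $N$. The automatic relations, the graph of $x\mapsto\hat x$, and the test defining $\overline{L_e}$ are effectively definable in the monadic second-order logic of $(N,<)$. So is $\Pi$, since $\pi\in\Pi$ iff every prefix of $\pi$ is a prefix of some $\hat x$. This logic is decidable [Büc62], so (c) is decidable. By Lemma 18 and Proposition 9(a), $\mathcal{L}\in\mathbf{U}^*\mathbf{TxtEx}$ iff (c) fails. ∎

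## 7 Computational Complexity

A presentation is *1–1* if distinct indices give distinct languages. Its *size* is the total size of the transition tables of its two automata.

**Theorem 20** *Consider automatic families $\mathcal{L}$ given by 1–1 presentations.*

*(a) It is EXPSPACE-complete whether $\mathcal{L}\in\mathbf{DU}^*\mathbf{TxtEx}$.*

*(b) There is a polynomial $p$ such that, for presentations of size $s$, either $d(\mathcal{L})=\infty$ or $d(\mathcal{L})\le2^{2^{2^{p(s)}}}$.*

*(c) For each $r\in N^+$ there is a presentation of size polynomial in $r$ with $2^{2^{2^r}}\le d(\mathcal{L})<\infty$.*

**Proof.** We begin with the upper bounds. We have $cov(\mathcal{L})<\infty$ iff some pair $(e,v)$ with $e\in E$ satisfies
$$(\forall x\in L_e)(\exists e'\in E)\,[\,e'\ne e\ \wedge\ |e'|\le|v|\ \wedge\ x\in L_{e'}\,].$$
The existential subformula has a nondeterministic automaton with polynomially many states. Two subset constructions give a deterministic automaton for the pairs $(e,v)$, with doubly exponentially many states. Its states can be stored, and its transitions and acceptance computed, in exponential space. Its emptiness is thus decidable in EXPSPACE.

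If this automaton accepts some pair, it accepts one in which $|v|$ is at most doubly exponential. The number of indices of length at most $|v|$ is then at most triply exponential. This bounds $cov(\mathcal{L})$, and (b) follows from Theorem 10.

For the lower bounds we use corridor tilings. An instance consists of a finite set of tiles, horizontal and vertical compatibility relations, the sets of tiles permitted along each of the four borders, and a number $r$ in unary. It is EXPSPACE-complete whether some rectangle of width $2^r$ can be tiled [EB97].

Code a tiling as a word $e$, row by row. Each cell is coded by a block consisting of its $r$-bit column number, least significant bit first, followed by its tile. Regard a word $x\in\{0,1\}^{|e|}$ as marking some positions of $e$. Let $\mathcal{N}$ be a nondeterministic automaton that accepts $(e,x)$ iff the following hold.

(i) The word $e$ is a sequence of blocks, the first numbered $0$ and the last $2^r-1$. The horizontal and border constraints hold, where a row is taken to end at each block numbered $2^r-1$.

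(ii) If $x$ marks exactly one position, and this is a bit of a block other than the last, then the corresponding bit of the next block is the one obtained by adding $1$ modulo $2^r$.

(iii) If $x$ marks exactly two positions, and these are tiles in consecutive rows, then their column numbers differ or they are vertically compatible.

Polynomially many states suffice for each condition. For (iii), the automaton verifies that two numbers differ by guessing and storing one bit and its position. A word $e$ codes a tiling iff $\mathcal{N}$ accepts $(e,x)$ for every $x\in\{0,1\}^{|e|}$.

For each non-empty word $e$, each $y\in\{0,1\}^{|e|}$, and each sequence $\rho$ of $|e|$ states of $\mathcal{N}$, define
$$B_e=\{(e,x,y')\mid x,y'\in\{0,1\}^{|e|}\},$$
$$M_{e,\rho,y}=\{(e,x,y)\mid\rho\text{ is an accepting run of }\mathcal{N}\text{ on }(e,x)\}\cup\{[e,\rho,y]\}.$$
Triples are written on parallel tracks, and $[e,\rho,y]$ uses a separate alphabet. These languages form a family $\mathcal{L}$ with a 1–1 presentation that is computable in polynomial time.

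Each $M_{e,\rho,y}$ has an element lying in no other member. The language $B_e$ is covered by other members iff $e$ codes a tiling. Such a cover needs at least $2^{|e|}$ members, since each covers only one value of $y$. So $cov(\mathcal{L})<\infty$ iff a tiling exists. As EXPSPACE is closed under complement, (a) follows.

For (c), let the tiles be pairs (bit, carry). The left border has carry $1$. The carry to the right of a tile is the conjunction of its two entries, and the bit above it is their sum modulo $2$. All bits are $0$ on the bottom border and $1$ on the top border. The rows then count in binary, so a tiling exists, and every tiling has at least $2^{2^r}$ rows. Thus $2^{2^{2^r}}<cov(\mathcal{L})<\infty$, and Theorem 10 gives (c). ∎

Although discernibility is costly to decide, the learning itself is cheap.

**Proposition 21** *Fix a 1–1 automatic presentation of a family $\mathcal{L}\in\mathbf{DU}^*\mathbf{TxtEx}$. There are a constant $\kappa$ and a polynomial time algorithm with the following property. For every non-empty finite $D\subseteq E$, the union $U=\bigcup_{e\in D}L_e$ contains a set $F$ of $card(D)$ words, each of length at most $\kappa+\max_{e\in D}|e|$, such that the algorithm outputs $D$ on every finite $S$ with $F\subseteq S\subseteq U$.*

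**Proof.** Put $own_m(x)=e$ if $e$ is the only index of length at most $m$ with $x\in L_e$. Since $cov(\mathcal{L})=\infty$, each index $e$ with $|e|\le m$ has such a word $x$. Let $x_{e,m}$ be the least one in length-lexicographic order.

The partial functions $(x,0^m)\mapsto own_m(x)$ and $(e,0^m)\mapsto x_{e,m}$ are first-order definable, hence automatic [KN95]. So is the function that sends $x$ to the least index of a member containing it. Automatic functions are computable in linear time [CJSS13]. By the pumping lemma, the values of these three functions are at most a constant $\kappa$ longer than their longest arguments.

On input $S$, the algorithm computes $D_m=\{own_m(x)\mid x\in S\}$, omitting undefined values, for $m=0,\ldots,\kappa+\max_{x\in S}|x|$. It outputs the first $D_m$ whose languages cover $S$. If $S$ is empty or there is no such $m$, it outputs $\emptyset$.

Given $D$, let $e^*$ be a longest index in $D$. Put $\ell=|e^*|$ and $F=\{x_{e,\ell}\mid e\in D\}$, and suppose $F\subseteq S\subseteq U$. The least index of a member containing $x_{e^*,\ell}$ is $e^*$. Hence $\ell$ lies in the range examined, and no $D_m$ with $m<\ell$ covers $S$. We have $D\subseteq D_\ell$, because $F\subseteq S$. We have $D_\ell\subseteq D$, because every word of $S$ lies in some $L_e$ with $e\in D$, and $|e|\le\ell$. So the output is $D$. ∎

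## References

[Ang80] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

[BGLZ22] P. Bergsträßer, M. Ganardi, A. W. Lin, and G. Zetzsche. Ramsey quantifiers over automatic structures: Complexity and applications to verification. In *Proc. LICS*, 2022.

[BY10] M. de Brecht and A. Yamamoto. Topological properties of concept spaces (full version). *Information and Computation*, 208:327–340, 2010.

[Büc62] J. R. Büchi. On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*, pages 1–11. Stanford University Press, 1962.

[CJSS13] J. Case, S. Jain, S. Seah, and F. Stephan. Automatic functions, linear time and learning. *Logical Methods in Computer Science*, 9(3), 2013.

[Dri05] L. van den Dries. Limit sets in o-minimal structures. In *O-minimal Structures, Proc. RAAG Summer School, Lisbon 2003*. Cuvillier, 2005.

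[DL95] L. van den Dries and A. H. Lewenberg. T-convexity and tame extensions. *Journal of Symbolic Logic*, 60:74–102, 1995.

[EB97] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, pages 331–363. Marcel Dekker, 1997.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[HP23] C. Haase and R. Piórkowski. Universal quantification makes automatic structures hard to decide. In *Proc. CONCUR*, 2023.

[JLS12] S. Jain, Q. Luo, and F. Stephan. Learnability of automatic classes. *Journal of Computer and System Sciences*, 78:1910–1927, 2012.

[JNT07] S. Jain, Y. K. Ng, and T. S. Tay. Learning languages in a union. *Journal of Computer and System Sciences*, 73:89–108, 2007.

[KN95] B. Khoussainov and A. Nerode. Automatic presentations of structures. In *Logic and Computational Complexity*, LNCS 960, pages 367–392. Springer, 1995.

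[Min67] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[MSW91] T. Motoki, T. Shinohara, and K. Wright. The correct definition of finite elasticity: Corrigendum to identification of unions. In *Proc. COLT*, page 375, 1991.

[Rub08] S. Rubin. Automata presenting structures: A survey of the finite string case. *Bulletin of Symbolic Logic*, 14:169–209, 2008.

[SA00] T. Shinohara and H. Arimura. Inductive inference of unbounded unions of pattern languages from positive data. *Theoretical Computer Science*, 241:191–209, 2000.

[Ste22] T. F. Sterkenburg. On characterizations of learnability with computable learners. In *Proc. COLT*, 2022. arXiv:2202.05041.

[Tar51] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[Wri89] K. Wright. Identification of unions of languages drawn from an identifiable class. In *Proc. COLT*, pages 328–333, 1989.
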